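\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\sg}{\bar\sigma_p}
\newcommand{\thp}{\theta_p}
\newcommand{\rms}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\title{\LARGE\bf A Short Convergence Proof for Byzantine-Resilient\\
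Gradient Tracking with Edge Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit GT-PD and its leaky variant GT-PD-L, the Byzantine-resilient
stochastic gradient tracking methods of Dezhboro et al. Their two convergence
theorems, for complete and for partial isolation of the adversary, were proved
by two separate chains of lemmas and a determinant criterion. We give one short
proof of both, with the original matrices, constants, and step-size ranges. We
absorb the drift of the tracker into a bounded perturbation of the decision
update, and we measure errors in the root-mean-square norm. The attack and the
leak then contribute additive terms, so a single one-step lemma covers both
regimes. Stability reduces to a check of row sums after a diagonal rescaling.
The argument also gives the explicit rates $1-\alpha\mu/10$ and
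$1-\alpha\mu/20$, and smaller steady-state bounds with no auxiliary parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized learning, agents minimize an average of local losses by
exchanging messages with their neighbors, some of whom may be Byzantine.
Dezhboro, Maleki, Adibi, Amini, and Ramirez-Marquez~\cite{gtpd} protect
stochastic gradient tracking in this setting by clipping messages and dropping
edges at random. Their main result has two parts. Theorem~16 of~\cite{gtpd}
treats the method GT-PD when all Byzantine edges are dropped. Theorem~23 treats
GT-PD-L, which adds a leak to the tracker, when such edges may survive. Each
states that the mean-square optimality, consensus, and tracking errors satisfy
an explicit system $z^{k+1}\le\bA z^k+b$ with $\rho(\bA)<1$.

The proofs in~\cite{gtpd} use four lemmas on the dynamics for the first theorem
(Lemmas~11--14) and four more for the second (Lemmas~19--22). They work with
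squared norms throughout. Each new perturbation therefore changes the nested
Young inequalities, and the estimates have to be derived again. The spectral
radius is then controlled by a determinant criterion imported from~\cite{pu},
and the steady states are computed from cofactors.

Two observations remove the duplication. First, the drift of the average tracker
is the same vector at every agent, so it can be moved out of the tracker and
into the Byzantine perturbation of the decision update. What remains of the
tracker has the correct average, as if there were no adversary. Second, the
root-mean-square norm obeys the triangle inequality however the adversary is
correlated with the noise. Perturbations can thus be carried along as additive
terms, and each estimate is squared only at its end. This costs a factor $2$
when the perturbation is present and nothing when it is absent.

This note makes three contributions.
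\begin{enumerate}[label=(\roman*)]
\item We replace the eight lemmas above by one (Lemma~\ref{lem:step}).
\item We deduce both theorems of~\cite{gtpd} in full, with no determinant
criterion, and add explicit bounds on the spectral radii
(Theorems~\ref{thm:exact} and~\ref{thm:leaky}).
\item We recover the steady-state bounds by substitution, with smaller
constants (Corollary~\ref{cor:steady}).
\end{enumerate}
No result of~\cite{gtpd} is used. Beyond elementary linear algebra, we quote
only the contraction of a gradient step and the Perron--Frobenius theorem.

\textbf{Related work.}
The model, the theorem statements, and the recursion for the tracker drift are
from~\cite{gtpd}, which contains the only earlier proof known to us. Our
tools are standard. The closest precursor of Lemma~\ref{lem:step} is the system
of three unsquared errors used by Qu and Li~\cite{qu} for deterministic gradient
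tracking; its mean-square counterpart is due to Pu and Nedi\'c~\cite{pu}.
Root-mean-square estimates for noisy decentralized gradient descent appear in
Larsson and Michelusi~\cite{larsson}. Bounding a spectral radius by a positive
test vector is classical~\cite[Ch.~8]{horn} and has been used for gradient
tracking, for example in~\cite{song}. Comparing the second moment of a random
mixing matrix with its mean, as in Lemma~\ref{lem:mix}, is familiar from
randomized gossip~\cite{boyd}.

Other analyses of stochastic gradient tracking~\cite{koloskova,alghunaim,acs}
obtain a better dependence on the spectral gap, but their strongly convex
results assume deterministic mixing and strongly convex local losses. The
nonconvex analysis in~\cite{shp} allows random mixing that is independent of the
samples. None of these four includes an adversary or a leak, and none yields
the theorems considered here.

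\section{Problem Setting and GT-PD}\label{sec:setting}

This section recalls the model of~\cite{gtpd} and introduces the norm in which
we work.

\subsection{Network and Agents}

The vertices of an undirected graph are divided into honest agents $\cH$ and
Byzantine agents $\cB$. We write $n=|\cH|$, which is $n_\cH$ in~\cite{gtpd}.
The objective is $f=\frac1n\sum_{i\in\cH}f_i$ on $\R^d$.

\begin{assumption}[Regularity]\label{as:f}
Every $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.
\end{assumption}

The individual $f_i$ may be nonconvex. Let $x^*$ minimize $f$, and put
$\kappa=L/\mu\ge1$ and $\zeta_f^2=\sum_{i\in\cH}\|\nabla f_i(x^*)\|^2$. For any
$L$-smooth, $\mu$-strongly convex $f$ and $0<\alpha\le1/L$, a gradient step
satisfies~\cite[Lem.~10]{qu}
\begin{equation}\label{eq:gd}
\|x-\alpha\nabla f(x)-x^*\|\le(1-\alpha\mu)\|x-x^*\|
\qquad(x\in\R^d).
\end{equation}

Agent $i\in\cH$ holds a decision $x_i^k$, a stochastic gradient $g_i^k$, and a
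tracker $y_i^k$. The starting points $x_i^0$ are deterministic and arbitrary.
Let $\cG^k$ be generated by the samples, dropout masks, and adversarial
randomness of the rounds before $k$, and let $\cF^k$ also include the samples
of round $k$. Then $\cG^k\subseteq\cF^k\subseteq\cG^{k+1}$, the decisions
$x_i^k$ are $\cG^k$-measurable, and $g_i^k,y_i^k$ are $\cF^k$-measurable. The
Byzantine messages of round $k$ are arbitrary $\cG^{k+1}$-measurable vectors.

\begin{assumption}[Stochastic oracle]\label{as:noise}
Given $\cG^k$, the errors $g_i^k-\nabla f_i(x_i^k)$, $i\in\cH$, are
independent, with mean zero and second moment at most $\sigma^2$.
\end{assumption}

\subsection{Edge Dropout and Projection}

Let $W$ be a symmetric doubly stochastic matrix that is positive exactly on the
edges and the diagonal. The mask $\xi_{ij}^k=\xi_{ji}^k\in\{0,1\}$ indicates
whether the edge $\{i,j\}$ is kept in round $k$.

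\begin{assumption}[Retention and connectivity]\label{as:graph}
The set $\cE_\cH$ of edges between honest agents connects $\cH$, and
$\E[\xi_{ij}^k\mid\cF^k]\ge p_{\min}>0$ for all $\{i,j\}\in\cE_\cH$ and all $k$.
\end{assumption}

In~\cite{gtpd} the masks are also conditionally independent across edges. We do
not need this. In each of the two channels, agent $i$ takes the difference
between the message of neighbor $j$ and its own value, clips it to norm at most
$\tau$, and adds it with weight $W_{ij}\xi_{ij}^k$. Both theorems of~\cite{gtpd}
concern the process in which honest messages pass unclipped, called there the
clean or the Byzantine-only dynamics.

\subsection{Effective Honest Subsystem}

Stack $x_i^k,y_i^k,g_i^k$, $i\in\cH$, as the rows of
$X^k,Y^k,G^k\in\R^{n\times d}$. With step size $\alpha>0$, leak $\beta$, and
$Y^0=G^0$, the process is
\begin{align}
X^{k+1}&=\hat W^kX^k-\alpha Y^k+E_x^k,\label{eq:X}\\
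Y^{k+1}&=(1-\beta)\big(\hat W^kY^k+E_y^k-G^k\big)+G^{k+1}.\label{eq:Y}
\end{align}
Here $\hat W^k\in\R^{n\times n}$ has off-diagonal entries $W_{ij}\xi_{ij}^k$
and row sums one. It is symmetric and doubly stochastic, with
$[\hat W^k]_{ii}\ge W_{ii}$. Row $i$ of $E_x^k$ or $E_y^k$ is a sum of clipped
vectors with weights $W_{ij}\xi_{ij}^k$, $j\in\cB$. There are two regimes,
according to the retention probability $p_b$ of the Byzantine edges.
\begin{itemize}
\item \emph{Complete isolation} (GT-PD, $p_b=0$). Here $\beta=0$ and
$E_x^k=E_y^k=0$. Set $\zeta=\bar s=0$ and $m=1$.
\item \emph{Partial isolation} (GT-PD-L, $p_b>0$). Here $0<\beta\le\frac12$. Set
$\zeta=\tau\max_{i\in\cH}\sum_{j\in\cB}W_{ij}$, $\bar s=(1-\beta)\zeta/\beta$,
and $m=2$.
\end{itemize}
In both regimes, the rows of $E_x^k$ and $E_y^k$ have norm at most $\zeta$, and
$(1-\beta)\zeta=\beta\bar s$.

We work in the Hilbert space of random $n\times d$ matrices with the norm
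\[
\rms{V}\triangleq\big(\tfrac1n\,\E\|V\|_F^2\big)^{1/2}.
\]
By induction, all iterates have finite norm. A vector is identified with the
matrix that repeats it in every row. The row average $\bar V$ and the
disagreement $V_\perp=V-\bar V$ are complementary orthogonal projections of
$V$. The matrix $\hat W^kV$ has average $\bar V$ and disagreement
$\hat W^kV_\perp$. Define
\[
e_k=\rms{\bar X^k-x^*},\qquad c_k=\rms{X^k_\perp},\qquad t_k=\rms{Y^k_\perp}.
\]
The state vector of~\cite{gtpd} is $z^k=(e_k^2,\ nc_k^2,\ nt_k^2)^\top$.

Finally, let $\nabla F(X)$ have rows $\nabla f_i(x_i)$. This map is
$L$-Lipschitz for $\rms{\cdot}$. By Assumption~\ref{as:noise}, the noise
$N^k=G^k-\nabla F(X^k)$ satisfies
\begin{equation}\label{eq:noise}
\rms{N^k}\le\sigma,\qquad \rms{\bar N^k}\le\sigma/\sqrt n,\qquad
N^k,\bar N^k\perp\text{ every $\cG^k$-measurable }V.
\end{equation}

\section{Properties of the Dropout Mixing Matrix}\label{sec:mix}

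The network enters the theorems through one contraction factor. With
$J=\frac1n\ones\ones^\top$, put
\[
\sg^2\triangleq\sup_k\operatorname*{ess\,sup}
\lambda_{\max}\Big(\E\big[(\hat W^k-J)^2\mid\cF^k\big]\Big),\qquad
q\triangleq1-\sg^2,\qquad \thp\triangleq\frac{1+\sg^2}{1-\sg^2}\le\frac2q .
\]

\begin{lemma}[Mean-square contraction]\label{lem:mix}
Under Assumption~\ref{as:graph}, $q>0$, and
$\rms{\hat W^kV_\perp}\le\sg\rms{V_\perp}$ for every $\cF^k$-measurable $V$.
\end{lemma}

\begin{proof}
Since $JV_\perp=0$, the second claim follows from the definition of $\sg$ by
conditioning on $\cF^k$. The first is trivial for $n=1$. Otherwise let
$w=\min_{i\in\cH}W_{ii}>0$. By Gershgorin's theorem the eigenvalues of
$\hat W^k$ lie in $[2w-1,1]$, so $I-(\hat W^k)^2\succeq2w(I-\hat W^k)$. Hence,
for every unit vector $v\perp\ones$,
\[
1-\E\big[\|\hat W^kv\|^2\mid\cF^k\big]
\ \ge\ 2w\,p_{\min}\sum_{\{i,j\}\in\cE_\cH}W_{ij}(v_i-v_j)^2 .
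\]
By connectivity, the right side has a positive minimum over such $v$.
\end{proof}

\section{Convergence under Complete and Partial Isolation}\label{sec:conv}

We treat the two regimes together.

\subsection{One-Step Bounds}

We square sums by the Cauchy--Schwarz inequality
$(\sum a_i)^2\le\sum a_i^2/w_i$, for positive weights with $\sum w_i=1$. If $P$
is a quantity that vanishes under complete isolation, then in both regimes
\begin{equation}\label{eq:square}
(R+P)^2\le m(R^2+P^2),\qquad
(\sg a+R+P)^2\le\big(1-\tfrac q2\big)a^2+m\thp(R^2+P^2).
\end{equation}
The second inequality follows from the first with the weights $1-1/\thp$ and
$1/\thp$, or directly if $\sg=0$.

\begin{lemma}[One step in either regime]\label{lem:step}
Let Assumptions~\ref{as:f}--\ref{as:graph} hold and $\alpha\le\frac1{2L}$. Then
\begin{align}
e_{k+1}^2&\le(1-\alpha\mu)\,e_k^2
+m\Big[\frac{\alpha L^2}{\mu}c_k^2+\frac{\alpha^2\sigma^2}{n}
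+\frac{4\zeta^2}{\alpha\mu}+\frac{4\alpha\bar s^2}{\mu}\Big],\label{eq:e}\\
c_{k+1}^2&\le\big(1-\tfrac q2\big)c_k^2
+m\thp\big[\alpha^2t_k^2+\zeta^2\big],\label{eq:c}\\
t_{k+1}^2&\le\big(1-\tfrac q2\big)t_k^2
+m\thp\big[\omega e_k^2+27L^2c_k^2+6\alpha^2L^2t_k^2+H\big],\label{eq:t}
\end{align}
where $\omega=6\alpha^2L^4+4\beta^2L^2$ and
$H=(3+6\alpha^2L^2)\sigma^2+4(\bar s^2+L^2\zeta^2+\beta^2\zeta_f^2/n)$.
\end{lemma}

\begin{proof}
We omit the index $k$ and write $+$ for $k+1$.

\emph{Absorbing the drift.} Let $s=\bar Y-\bar G$. Averaging~\eqref{eq:Y} gives
$s^+=(1-\beta)(s+\bar E_y)$. Since $s^0=0$ and $(1-\beta)(\bar s+\zeta)=\bar s$,
induction gives $\rms{s}\le\bar s$. Thus~\eqref{eq:X} reads
\begin{equation}\label{eq:reduced}
X^+=\hat WX-\alpha(Y_\perp+\bar G)+D,\qquad D=E_x-\alpha s,\qquad
\rms{D}\le\eta\triangleq\zeta+\alpha\bar s .
\end{equation}

\emph{Optimality.} Averaging~\eqref{eq:reduced} gives
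$\bar X^+-x^*=u-\alpha\bar N+\bar D$, where
$u=\bar X-x^*-\alpha\overline{\nabla F(X)}$. As $\overline{\nabla F(X)}$ is
within $Lc$ of $\nabla f(\bar X)$, \eqref{eq:gd} yields
$\rms{u}\le(1-\alpha\mu)e+\alpha Lc$. Also $u\perp\bar N$ by~\eqref{eq:noise}.
Expanding the square, and then using the weights $1-\alpha\mu$ and $\alpha\mu$,
\[
e_+^2\le\big(\rms{u}+\eta\big)^2+\Big(\frac{\alpha\sigma}{\sqrt n}+\eta\Big)^2
\le(1-\alpha\mu)e^2+\frac{(\alpha Lc+\eta)^2}{\alpha\mu}
+\Big(\frac{\alpha\sigma}{\sqrt n}+\eta\Big)^2 .
\]
Now~\eqref{eq:e} follows from~\eqref{eq:square} with $P=\eta$, since
$(1+\frac1{\alpha\mu})\eta^2\le\frac4{\alpha\mu}(\zeta^2+\alpha^2\bar s^2)$.

\emph{Consensus.} By~\eqref{eq:X} and Lemma~\ref{lem:mix},
$c_+\le\sg c+\alpha t+\zeta$. Squaring by~\eqref{eq:square} gives~\eqref{eq:c}.

\emph{Tracking.} Let $r=\rms{X-x^*}$ and $\ell=\rms{Y_\perp+\bar G}$. Since
$\overline{\nabla F(x^*)}=0$, orthogonality gives
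\[
r^2=e^2+c^2,\qquad
\ell^2=t^2+\rms{\overline{\nabla F(X)}}^2+\rms{\bar N}^2\le t^2+L^2r^2+\sigma^2 .
\]
By~\eqref{eq:reduced} and $\|\hat W-I\|_2\le2$, we have
$\rms{X^+-X}\le2c+\alpha\ell+\eta$. Write~\eqref{eq:Y} as
\[
Y^+=(1-\beta)\hat WY+\big[N^+-(1-\beta)N\big]
+\big[\nabla F(X^+)-\nabla F(X)\big]+\beta\nabla F(X)+(1-\beta)E_y ,
\]
and bound the disagreement of the five terms in order. Using $N^+\perp N$, and
then $\alpha L+\beta\le1$,
\begin{align*}
t_+&\le\sg t+\sqrt2\,\sigma+L(2c+\alpha\ell+\eta)
+\beta\big(Lr+\zeta_f/\sqrt n\big)+\beta\bar s\\
&\le\sg t+\underbrace{\sqrt2\,\sigma+2Lc+\alpha L\ell}_{R}
+\underbrace{\bar s+L\zeta+\beta Lr+\beta\zeta_f/\sqrt n}_{P}.
\end{align*}
The weights $\frac23,\frac16,\frac16$ for $R$ and equal weights for $P$ give
\[
R^2\le3\sigma^2+24L^2c^2+6\alpha^2L^2\ell^2,\qquad
P^2\le4\big(\bar s^2+L^2\zeta^2+\beta^2L^2r^2+\beta^2\zeta_f^2/n\big).
\]
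So $R^2+P^2\le\omega(e^2+c^2)+24L^2c^2+6\alpha^2L^2t^2+H$. Since
$\omega\le3L^2$, \eqref{eq:square} gives~\eqref{eq:t}.
\end{proof}

\subsection{Main Result: the Two Linear Systems}

The next two statements are Theorems~16 and~23 of~\cite{gtpd}, with the claim
$\rho<1$ sharpened to an explicit bound. Inequalities between vectors or
matrices are entrywise. Note that $1-\frac q2=\frac{1+\sg^2}2$. Fix any
$\Gamma>1$ and put $\chi=\frac{\Gamma-1}{\Gamma(\Gamma+1)}$.

\begin{theorem}[GT-PD under complete isolation]\label{thm:exact}
Let Assumptions~\ref{as:f}--\ref{as:graph} hold under complete isolation, with
\begin{equation}\label{eq:step1}
\alpha\le\min\Big\{\frac1{2L},\ \frac q{7L},\ \frac{q^2}{31\sqrt\Gamma L},\
\Big(\frac{\chi}{7680}\Big)^{1/4}\frac q{L\sqrt\kappa}\Big\}.
\end{equation}
Then $z^{k+1}\le\bA z^k+b$, where
\[
\bA=\begin{bmatrix}
1-\frac{\alpha\mu}2&\frac{5\alpha L^2}{\mu n}&0\\[3pt]
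0&1-\frac q2&\thp\alpha^2\\[3pt]
24\alpha^2nL^4\thp&30L^2\thp&1-\frac q2+6\alpha^2L^2\thp
\end{bmatrix},\qquad
b=\begin{bmatrix}\frac{\alpha^2\sigma^2}n\\[3pt]0\\[3pt]
(3+12\alpha^2L^2)\thp n\sigma^2\end{bmatrix}.
\]
Moreover $\rho(\bA)\le1-\alpha\mu/10<1$, and
\begin{equation}\label{eq:concl}
\begin{gathered}
z^k\le\bA^kz^0+\sum_{l=0}^{k-1}\bA^lb,\qquad
\bA^kz^0=\mathcal O\big(\rho(\bA)^k\big),\\
\limsup_{k\to\infty}z^k\le(I-\bA)^{-1}b,\qquad
\sup_{k\ge0}z^k\le(I-\bA)^{-1}(z^0+b).
\end{gathered}
\end{equation}
\end{theorem}

\begin{theorem}[GT-PD-L under partial isolation]\label{thm:leaky}
Let Assumptions~\ref{as:f}--\ref{as:graph} hold under partial isolation, with
\begin{equation}\label{eq:step2}
\begin{gathered}
\alpha\le\min\Big\{\frac1{2L},\ \frac q{14L},\ \frac{q^2}{90\sqrt\Gamma L},\
\Big(\frac{\chi}{393216}\Big)^{1/4}\frac q{L\sqrt\kappa}\Big\},\\
\alpha\beta\le\Big(\frac{\chi}{98304}\Big)^{1/2}\frac{q^2\mu}{L^2}.
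\end{gathered}
\end{equation}
Then $z^{k+1}\le\bA'z^k+b'$, where
\begin{align*}
\bA'&=\begin{bmatrix}
1-\frac{\alpha\mu}4&\frac{8\alpha L^2}{\mu n}&0\\[3pt]
0&1-\frac q2&2\thp\alpha^2\\[3pt]
(96\alpha^2L^4+24\beta^2L^2)\thp n&(120+24\beta^2)\thp L^2&
1-\frac q2+24\thp\alpha^2L^2
\end{bmatrix},\\[4pt]
b'&=\begin{bmatrix}
\frac{2\alpha^2\sigma^2}n+\frac{9\zeta^2}{\alpha\mu}
+\frac{8\alpha\bar s^2}\mu\\[3pt]
2\thp n\zeta^2\\[3pt]
3\thp\big(12n\sigma^2+8n\bar s^2+8nL^2\zeta^2+n\zeta^2+4\beta^2\zeta_f^2\big)
\end{bmatrix}.
\end{align*}
Moreover $\rho(\bA')\le1-\alpha\mu/20<1$, and~\eqref{eq:concl} holds with
$\bA',b'$ in place of $\bA,b$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:leaky}]
\emph{Recursion.} Multiply~\eqref{eq:c} and~\eqref{eq:t} by $n$. Each
coefficient in Lemma~\ref{lem:step} is then at most the corresponding entry of
$(\bA,b)$ when $m=1$, and of $(\bA',b')$ when $m=2$.

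\emph{Row sums.} Put
\[
h_1=\frac{\alpha^2L^2}{q^4},\qquad h_2=\frac{\kappa^2\alpha^4L^4}{q^4},\qquad
h_3=\frac{\kappa^2\alpha^2\beta^2L^2}{q^4}.
\]
Condition~\eqref{eq:step1} gives $961h_1\le1/\Gamma$ and $7680h_2\le\chi$.
Condition~\eqref{eq:step2} gives $8100h_1\le1/\Gamma$, $196608h_2\le\chi/2$,
and $49152h_3\le\chi/2$. As $\frac1\Gamma+\chi=\frac2{\Gamma+1}<1$, we have,
respectively,
\begin{equation}\label{eq:budget}
961h_1+7680h_2<1,\qquad\quad 8100h_1+196608h_2+49152h_3<1 .
\end{equation}
Choose scales for which the off-diagonal entry in each of the first two rows
uses at most four fifths of the gap between the diagonal entry and $1$:
\[
v=\Big(\frac{25}2\kappa^2,\ n,\ \frac{nq^2}{5\alpha^2}\Big)^\top,\qquad
v'=\Big(40\kappa^2,\ n,\ \frac{nq^2}{10\alpha^2}\Big)^\top .
\]
Multiplying out, with $\thp\le2/q$, $q\le1$, and $\beta\le\frac12$, gives the
following upper bounds:
\[
\renewcommand{\arraystretch}{1.3}
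\begin{array}{c|l|l}
i&[\bA v]_i/v_i&[\bA'v']_i/v'_i\\\hline
1&1-\frac{\alpha\mu}2+\frac{2\alpha\mu}5&1-\frac{\alpha\mu}4+\frac{\alpha\mu}5\\
2&1-\frac q2+\frac{2q}5&1-\frac q2+\frac{2q}5\\
3&1-\frac q2+q\,(312h_1+3000h_2)&1-\frac q2+q\,(2568h_1+76800h_2+19200h_3)
\end{array}
\]
Comparing coefficients with~\eqref{eq:budget}, each parenthesis is at most
$\frac25$. Since $\alpha\mu\le\alpha L\le q$, the nonnegative matrix
$\operatorname{diag}(v)^{-1}\bA\operatorname{diag}(v)$ has row sums at most
$1-\alpha\mu/10$. Hence $\rho(\bA)\le1-\alpha\mu/10$, and likewise
$\rho(\bA')\le1-\alpha\mu/20$.

\emph{Iteration.} The first bound in~\eqref{eq:concl} follows by induction. The
last two follow from it, because $\bA^k\to0$ and
$\bA^k\le\sum_{l\ge0}\bA^l=(I-\bA)^{-1}$. Finally, an irreducible nonnegative
matrix has a positive eigenvector for its spectral radius
(Perron--Frobenius,~\cite[Thm.~8.4.4]{horn}). This applies to $\bA$, whose
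entries $(1,2)$, $(2,3)$, $(3,1)$ are positive. Bounding $z^0$ by a multiple of
that eigenvector gives $\bA^kz^0=\mathcal O(\rho(\bA)^k)$. The same reasoning
applies to $\bA'$.
\end{proof}

\subsection{Steady States}

Each coefficient below is smaller than its counterpart in Corollaries~17 and~24
of~\cite{gtpd}, for every $\Gamma>1$.

\begin{corollary}[Componentwise steady states]\label{cor:steady}
Let $e,c,t$ be the upper limits of $e_k,c_k,t_k$. In the setting of
Theorem~\ref{thm:exact},
\[
e^2\le\frac{2\alpha\sigma^2}{\mu n}+\frac{128\,\alpha^2\kappa^2\sigma^2}{q^4},
\qquad nc^2\le\frac{160\,\alpha^2n\sigma^2}{q^4},\qquad
nt^2\le\frac{40\,n\sigma^2}{q^2}.
\]
In the setting of Theorem~\ref{thm:leaky},
\[
e^2\le\frac{4\alpha\sigma^2}{\mu n}+\frac{16\zeta^2}{\alpha^2\mu^2}
+\frac{16\bar s^2}{\mu^2}+\frac{32\kappa^2\zeta^2}{q^2}
+\frac{1024\,\alpha^2\kappa^2}{q^4}
\Big(\sigma^2+\bar s^2+L^2\zeta^2+\frac{\beta^2\zeta_f^2}n\Big).
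\]
\end{corollary}

\begin{proof}
The upper limits are finite by~\eqref{eq:concl}. Put
\[
\Lambda=\frac{4m}{q^2},\qquad S=\Lambda(\alpha^2t^2+\zeta^2),\qquad
K=m\Big(\frac{\alpha\sigma^2}{\mu n}+\frac{4\zeta^2}{\alpha^2\mu^2}
+\frac{4\bar s^2}{\mu^2}\Big).
\]
Taking upper limits in Lemma~\ref{lem:step}, and using $\alpha^2t^2\le S/4$, we
obtain in turn
\[
c^2\le S,\qquad e^2\le m\kappa^2S+K,\qquad
t^2\le\Lambda\big[(29L^2+m\kappa^2\omega)S+\omega K+H\big].
\]
Insert the last bound into the definition of $S$. The coefficient of $S$ on the
right is
\[
\Lambda^2\alpha^2(29L^2+m\kappa^2\omega)=464m^2h_1+m^3(96h_2+64h_3)\le\tfrac12
\]
by~\eqref{eq:budget}, where $h_3=0$ if $m=1$. Therefore
\[
S\le2\Lambda\zeta^2+2\Lambda^2\alpha^2(\omega K+H),\qquad
e^2\le2K+2m\kappa^2\big(\Lambda\zeta^2+\Lambda^2\alpha^2H\big).
\]
Both bounds on $e^2$ follow, since $\alpha L\le\frac1{31}$ makes the coefficient
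of $\sigma^2$ in $H$ at most $4$. The bound on $S$ controls $c^2$ and
$t^2\le S/(\Lambda\alpha^2)$ in both regimes. For $m=1$, we have
$\kappa\alpha^2L^2\le\sqrt{h_2}\le1$, so
$\omega K=6\kappa(\alpha L)^3\sigma^2/n\le\sigma^2$. Hence
$S\le10\Lambda^2\alpha^2\sigma^2$, which gives the two remaining bounds.
\end{proof}

\begin{remark}[Dependence on $p_b$]\label{rem:pb}
The proofs use $\zeta$ only as a bound on $\rms{E_x^k}$ and $\rms{E_y^k}$.
Suppose that every Byzantine edge is kept with probability at most $p_b$. By
Cauchy--Schwarz, row $i$ of either matrix has squared norm at most
$\tau^2(\sum_{j\in\cB}W_{ij})(\sum_{j\in\cB}W_{ij}\xi_{ij}^k)$, whose mean is at
most $p_b\zeta^2$. Theorem~\ref{thm:leaky} and Corollary~\ref{cor:steady}
therefore remain true with $\zeta^2$ and $\bar s^2$ multiplied by $p_b$.
\end{remark}

\section{Discussion and Conclusion}\label{sec:conclusion}

Complete and partial isolation do not need separate analyses. Once the drift is
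absorbed as in~\eqref{eq:reduced}, the attack and the leak add terms to the
root-mean-square estimates of ordinary gradient tracking. One lemma then yields
both linear systems of~\cite{gtpd}, and their row sums give stability with an
explicit rate.

\textbf{Limitations and future directions.}
Like the original theorems, ours describe the process
\eqref{eq:X}--\eqref{eq:Y}, in which honest messages are not clipped.
Propositions~18 and~25 of~\cite{gtpd} use the uniform bound in~\eqref{eq:concl}
to couple this process to the fully clipped algorithm over a finite horizon. We
have not revisited that step. We have also kept the original powers of $q$ and
$\kappa$. The results of~\cite{koloskova,acs} for fixed networks suggest that
the dependence on $q$ can be improved.

\end{document}
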